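\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piz}{\overline{\pi}}
\newcommand{\vv}{\widehat{v}}
\newcommand{\zz}{\widehat{z}}
\newcommand{\zb}{\overline{z}}
\newcommand{\PP}{\widehat{P}}
\newcommand{\UU}{\widehat{U}}
\newcommand{\nn}{\nonumber}

\title{\LARGE \bf Quantizing Games against Q-learners:\\ A Likelihood-ratio Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Arslantas, Yuceel, and Sayin on strategizing against independent Q-learners: the minimax value is Lipschitz continuous in the learners' estimates, and quantizing these estimates changes the value by an explicitly bounded amount. To this end, we view the exact and the quantized games as played over the same action histories and compare the probabilities that they assign to each history. This single comparison gives both claims. It replaces the three regularity lemmas and the two inductions on value functions in the original proof, and its constants do not depend on the number of actions.
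\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{player} who knows how her opponents learn can steer their learning. Arslantas, Yuceel, and Sayin \cite{AYS} study this possibility in repeated games where \textit{advanced} (A-type) agents face \textit{naive} (N-type) agents running independent Q-learning (IQL). The A-types then play a stochastic game (SG) with the N-types' estimates as its state. The estimates range over a continuum, so they are quantized for computation. The question is \textit{how far} quantization can move the value.

The answer in \cite[Proposition 3]{AYS} is that, for every horizon, the value moves by at most
\begin{equation}\label{eq:original}
\frac{\Delta\sqrt{|B|}}{\tau(1-\gamma)^3}\,M_0 .
\end{equation}
Here $\Delta$ is the quantization error in $\|\cdot\|_1$, $B$ is the N-types' joint action set, $\tau$ is their softmax temperature, $\gamma$ is the discount factor, and $M_0$ is the A-types' largest absolute payoff. This rests on an explicit Lipschitz bound for the value \cite[Proposition 2]{AYS}.

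We prove both results, without the factor $\sqrt{|B|}$, from one observation. Along any fixed history of actions, the exact and the quantized estimates drift apart by at most $\Delta$ per stage. The history is therefore almost equally likely in the two games, whatever strategies the A-types use.

\textbf{Related Works.} In \cite{AYS}, the authors prove three Lipschitz lemmas: for the joint softmax strategy (by a telescoping argument over the learners and an $\ell_2$ estimate from \cite{GP}), for the reward, and for the transition kernel. One induction carries Lipschitz continuity through value iteration, a second carries the quantization error, and the two resulting recursions are then solved. Deriving discretization bounds from such regularity is the usual approach for Markov decision processes, e.g., see \cite{Ber,DP,SYL}. We know of no other proof of \eqref{eq:original} in the literature.

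Our tools are classical. Comparing two models through the probabilities of their paths is the idea of the simulation lemma of Kearns and Singh \cite{KS}, extended to SGs in \cite{BT}. In \cite{LP}, the authors sharpen that lemma by tracking distributions instead of values. The cancellation of common factors in the likelihood ratio of a path is familiar from importance sampling \cite{PSS}. Our ratio bound for the softmax is the argument of McSherry and Talwar for the exponential mechanism \cite{MT}, and the passage from ratio bounds to $\ell_1$ bounds appears, e.g., in \cite{EMMZ}. From the proof in \cite{AYS}, we keep the observation that the IQL update is non-expansive. The factor $\sqrt{|B|}$ could also be removed within that proof by using a sharper softmax estimate, such as the one in \cite{Nair}. Our aim is instead to dispense with its chain of estimates.

\textbf{Motivating Example.} It matters which paths are compared. Take one N-type with two actions, and let the A-types repeat an action profile that always pays it zero. Started at $(0,0)$, its estimate never moves. Started at $(\Delta,0)$, its estimate never reaches $(0,0)$. The two laws of the \textit{state} path are mutually singular for every $\Delta>0$, so a simulation lemma on states gives nothing. Yet the probabilities of each \textit{action} agree within a factor $e^{\Delta/\tau}$ at every stage, and payoffs depend only on actions.

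\textbf{Contributions.} This paper provides:
\begin{itemize}
\item One inequality (Proposition \ref{pro:main}) that contains both results of \cite{AYS}. Its proof uses no regularity of the reward, the kernel, or the value function, and it involves no recursion for the value error.
\item Two by-products of the same viewpoint: a guarantee for the strategies computed from the quantized game, and an improvement of the exponent $3$ in \eqref{eq:original} to $5/2$.
\end{itemize}

\textbf{Organization.} Section \ref{sec:model} recalls the model, and Section \ref{sec:proof} contains the proof. Sections \ref{sec:example} and \ref{sec:conclusion} give examples and closing comments. For completeness, the appendix proves the textbook backward induction lemma that we use.

\section{STRATEGIC ACTORS AGAINST QUANTIZED Q-LEARNERS}\label{sec:model}

We use the model of \cite{AYS}. A finite normal-form game is played at stages $0,1,\ldots$, with simultaneous moves. We write $a\in A=\prod_{j\in I^A}A^j$ and $b\in B=\prod_{i\in I^N}B^i$ for the action profiles of the A-types and the N-types.

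\textbf{N-type:} Each $i\in I^N$ has a payoff $\overline{u}^i(a,b)$ and keeps an estimate $q^i\in\mathbb{R}^{B^i}$. At the state $z=\{q^i\}_{i\in I^N}$, the N-types play $b$ with probability
\begin{equation}\label{eq:softmax}
\piz(z)(b)\coloneqq\prod_{i\in I^N}\frac{\exp(q^i(b^i)/\tau)}{\sum_{\tilde b^i\in B^i}\exp(q^i(\tilde b^i)/\tau)},
\end{equation}
where $\tau>0$. The next state $F(z,a,b)$ is obtained by replacing each played entry $q^i(b^i)$ with $(1-\alpha)q^i(b^i)+\alpha\overline{u}^i(a,b)$, where $\alpha\in(0,1)$. The set $Z$ of possible states is closed under these updates. Updating two states with the same $(a,b)$ multiplies each entry of their difference by $1$ or $1-\alpha$, so
\begin{equation}\label{eq:nonexp}
\|F(z,a,b)-F(\zb,a,b)\|_1\le\|z-\zb\|_1 .
\end{equation}

\textbf{A-type:} There are two A-types, with payoffs $u^{j_1}=-u^{j_2}$ on $A\times B$ and discount factor $\gamma\in(0,1)$. A single A-type is the case $|A^{j_2}|=1$. A strategy $\pi^j$ assigns a mixed action to each history of past action profiles. We set $M_0\coloneqq\max_{j,a,b}|u^j(a,b)|$.

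Let $\Phi:Z\to Z$ be any map with $\|z-\Phi(z)\|_1\le\Delta$ for all $z\in Z$, where $\Delta\ge0$. This covers the finite quantizers of \cite{AYS} and also the identity. For $G:A\to\mathbb{R}$, let $\val^j\,G\coloneqq\max_{\mu^j}\min_{\mu^{-j}}\E_{a\sim(\mu^j,\mu^{-j})}[G(a)]$ be the value of the matrix game $G$ for agent $j$. The exact and the quantized value functions are given by $v^j_{-1}=\vv^j_{-1}\equiv0$ and, for $\kappa\ge0$,
\begin{subequations}\label{eq:values}
\begin{align}
v^j_\kappa(z)&\coloneqq\val^j\,\E_{b\sim\piz(z)}\big[u^j(\cdot,b)+\gamma v^j_{\kappa-1}(F(z,\cdot,b))\big],\\
\vv^j_\kappa(z)&\coloneqq\val^j\,\E_{b\sim\piz(d)}\big[u^j(\cdot,b)+\gamma \vv^j_{\kappa-1}(F(d,\cdot,b))\big],\label{eq:vhat}
\end{align}
\end{subequations}
where $d=\Phi(z)$. These are the definitions in \cite{AYS} with the reward and the transition kernel written out. They compute the values of the following two games.

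\begin{definition}[Exact and Quantized Games]\label{def:games}
Fix $\kappa\ge 0$ and $z,\zb\in Z$. Every history $(a_0,b_0,a_1,b_1,\ldots)$ determines two sequences of states:
\begin{subequations}\label{eq:trackers}
\begin{align}
z_0&=z, & z_{t+1}&=F(z_t,a_t,b_t),\\
\zz_0&=\Phi(\zb), & \zz_{t+1}&=\Phi(F(\zz_t,a_t,b_t)).
\end{align}
\end{subequations}
The N-types draw $b_t\sim\piz(z_t)$ in the \textit{exact game} and $b_t\sim\piz(\zz_t)$ in the \textit{quantized game}. For a strategy profile $\pi$, we denote the expectation of $\sum_{k=0}^\kappa\gamma^ku^j(a_k,b_k)$ in these games, resp., by $U^j(\pi)$ and $\UU^j(\pi)$.
\end{definition}

\begin{lemma}[Backward Induction]\label{lem:dp}
We have
\begin{equation*}
v^j_\kappa(z)=\max_{\pi^j}\min_{\pi^{-j}}U^j(\pi),\quad
\vv^j_\kappa(\zb)=\max_{\pi^j}\min_{\pi^{-j}}\UU^j(\pi).
\end{equation*}
\end{lemma}

This is the dynamic programming principle for zero-sum games, which goes back to Shapley \cite{Sha}. Note that the two games have the same histories, strategies, and payoffs. Only the probabilities of the N-types' moves differ.

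\section{APPROXIMATING THE STOCHASTIC GAME}\label{sec:proof}

We first compare the two games from arbitrary initial states.

\begin{proposition}\label{pro:main}
For all $j\in I^A$, $\kappa\ge0$, and $z,\zb\in Z$,
\begin{equation}\label{eq:main}
|v^j_\kappa(z)-\vv^j_\kappa(\zb)|\le M_0\sum_{k=0}^\kappa\gamma^k\epsilon_k,
\end{equation}
where $\epsilon_k\coloneqq\frac{1}{\tau}\big[(k+1)\|z-\zb\|_1+\binom{k+2}{2}\Delta\big]$.
\end{proposition}

\begin{proof}
Fix a strategy profile $\pi$, a stage $k\le\kappa$, and a history $h=(a_0,b_0,\ldots,a_k,b_k)$. By \eqref{eq:nonexp}, the updates in \eqref{eq:trackers} do not increase the distance between the two states, and each use of $\Phi$ adds at most $\Delta$. Hence
\begin{equation}\label{eq:drift}
\|z_t-\zz_t\|_1\le\|z-\zb\|_1+(t+1)\Delta .
\end{equation}

Formula \eqref{eq:softmax} is defined for all real vectors. Raising one entry by $\delta\geq 0$ multiplies its numerator and its denominator each by a factor in $[1,e^{\delta/\tau}]$, and so moves its logarithm by at most $\delta/\tau$. Changing one entry at a time, we get
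\begin{equation}\label{eq:logsoftmax}
\left|\log\frac{\piz(z_t)(b_t)}{\piz(\zz_t)(b_t)}\right|\le\frac{\|z_t-\zz_t\|_1}{\tau}.
\end{equation}

The probabilities of $h$ in the two games are
\begin{equation*}
P(h)=c(h)\prod_{t=0}^k\piz(z_t)(b_t),\quad
\PP(h)=c(h)\prod_{t=0}^k\piz(\zz_t)(b_t),
\end{equation*}
where the common factor $c(h)$ is the product of the probabilities that $\pi$ gives to the A-types' moves along $h$. Summing \eqref{eq:logsoftmax} over $t$ and using \eqref{eq:drift}, we find that $|\log(P(h)/\PP(h))|\le\epsilon_k$, unless both probabilities vanish. Since $\frac{|x-y|}{x+y}=\tanh\big(\frac12|\log\frac xy|\big)\le\frac12|\log\frac xy|$ for $x,y>0$, in either case
\begin{equation*}
|P(h)-\PP(h)|\le\epsilon_k\,\frac{P(h)+\PP(h)}{2}.
\end{equation*}
Summing over $h$ gives $\|P-\PP\|_1\le\epsilon_k$. The expected payoffs at stage $k$ therefore differ by at most $M_0\epsilon_k$, and
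\begin{equation}\label{eq:uniform}
|U^j(\pi)-\UU^j(\pi)|\le M_0\sum_{k=0}^\kappa\gamma^k\epsilon_k .
\end{equation}
As this holds for every $\pi$, the two max-min values in Lemma \ref{lem:dp} differ by at most the same amount.
\end{proof}

The two results of \cite{AYS} are now special cases. We state them with the same numbers as there.

\begin{proposition}\label{pro:lip}
The function $v^j_\kappa$ is bounded by $M_\kappa\coloneqq\frac{1-\gamma^{\kappa+1}}{1-\gamma}M_0$, and it is Lipschitz with respect to $\|\cdot\|_1$ with constant
\begin{equation}\label{eq:lip}
\frac{M_0}{\tau}\sum_{k=0}^\kappa(k+1)\gamma^k=\frac{L_\kappa}{\sqrt{|B|}}.
\end{equation}
Here $L_0=\sqrt{|B|}M_0/\tau$ and $L_\kappa=\gamma L_{\kappa-1}+L_0\frac{1-\gamma^{\kappa+1}}{1-\gamma}$ are the Lipschitz constants of \cite{AYS}.
\end{proposition}

\begin{proof}
Boundedness follows from $|U^j(\pi)|\le M_\kappa$. For the Lipschitz bound, take $\Phi$ to be the identity and $\Delta=0$ in \eqref{eq:main}, so that $\vv^j_\kappa=v^j_\kappa$. The equality in \eqref{eq:lip} holds because the sum $S_\kappa$ on its left satisfies $S_0=1$ and $S_\kappa-\gamma S_{\kappa-1}=\sum_{k=0}^\kappa\gamma^k$.
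\end{proof}

\begin{proposition}\label{pro:quant}
For all $j\in I^A$ and $\kappa\ge0$,
\begin{equation}\label{eq:quant}
\|v^j_\kappa-\vv^j_\kappa\|_\infty\le\frac{\Delta M_0}{\tau(1-\gamma)^3}.
\end{equation}
In particular, the error is at most \eqref{eq:original}.
\end{proposition}

\begin{proof}
Take $\zb=z$ in \eqref{eq:main} and use the binomial series $\sum_{k\ge0}\binom{k+2}{2}\gamma^k=(1-\gamma)^{-3}$.
\end{proof}

The proof of the main result ends here. The next two remarks record its by-products. In both, $\zb=z$.

\begin{remark}\label{rem:strategies}
The derivation of \eqref{eq:uniform} applies to any number of A-types with arbitrary payoffs. Let $\varepsilon$ be the right-hand side of \eqref{eq:quant}, and let $\pi$ be a Nash equilibrium of the quantized game. Applying \eqref{eq:uniform} to $\pi$ and to a unilateral deviation shows that no A-type gains more than $2\varepsilon$ by deviating from $\pi$ in the exact game. Here $\pi$ is the same function of the history in both games. Thus a policy computed on the quantized states is to be run on $\zz_t$, which may differ from $\Phi(z_t)$.
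\end{remark}

\begin{remark}\label{rem:exponent}
Two standard inequalities improve the exponent. Hoeffding's lemma states that $\log\E[e^{X-\E X}]\le R^2/8$ if $X$ lies in an interval of length $R$. Pinsker's inequality states that $\|P-\PP\|_1^2\le2\,\KL(P\|\PP)$, where $\KL$ is the relative entropy. See \cite{BLM} for both.

Write $z_t=\{q^i\}$ and $\zz_t=\{\widehat q^{\,i}\}$, and let $X=\sum_i(\widehat q^{\,i}(b^i)-q^i(b^i))/\tau$ with $b\sim\piz(z_t)$. Then $X$ lies in an interval of length $\|z_t-\zz_t\|_1/\tau\le(t+1)\Delta/\tau$, and \eqref{eq:softmax} gives
\begin{equation*}
\KL(\piz(z_t)\|\piz(\zz_t))=\log\E[e^{X-\E X}]\le\frac{(t+1)^2\Delta^2}{8\tau^2}.
\end{equation*}
By the product formulas for $P$ and $\PP$, $\KL(P\|\PP)$ is the $P$-expectation of the sum of these terms over $t\le k$. Hence $\|P-\PP\|_1\le\Delta\sqrt{s_k}/(2\tau)$, where $s_k\coloneqq\sum_{t=0}^k(t+1)^2$, and this can replace $\epsilon_k$ in \eqref{eq:uniform}. Since $\sum_{k\ge0}\gamma^ks_k=(1+\gamma)/(1-\gamma)^4$, the Cauchy--Schwarz inequality yields
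\begin{equation}\label{eq:sharper}
\|v^j_\kappa-\vv^j_\kappa\|_\infty\le\frac{\Delta M_0\sqrt{1+\gamma}}{2\tau(1-\gamma)^{5/2}}\quad\forall\kappa\ge0.
\end{equation}
\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:example}

\textbf{Single N-type with Two Actions.} Let the A-type earn $1$ or $-1$ according to whether the N-type plays its first or its second action. Then $v^j_0(z)=\tanh\big((q(1)-q(2))/(2\tau)\big)$. If the state $(\Delta,0)$ is quantized to $(0,0)$, the error there is $\tanh(\Delta/(2\tau))$, while Proposition \ref{pro:main} gives $\Delta/\tau$. So the dependence on $\Delta/\tau$ has the right order as $\Delta/\tau\to0$.

\textbf{Single N-type with Four Actions.} The two-agent zero-sum experiment in \cite{AYS} has $|B|=4$ and $\gamma=0.8$. In units of $\Delta M_0/\tau$, the bounds \eqref{eq:original}, \eqref{eq:quant}, and \eqref{eq:sharper} equal, resp., $250$, $125$, and $37.5$. Each improves on the trivial bound $2M_0/(1-\gamma)$ only when $\Delta$ is small compared with $\tau$.

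\section{CONCLUSION}\label{sec:conclusion}

We derived the Lipschitz bound and the quantization bound of \cite{AYS} from one likelihood ratio on action histories. The argument also explains the three factors of $(1-\gamma)^{-1}$ in \eqref{eq:original}. Rounding errors add up in the state, state errors add up in the log-likelihood, and likelihood errors add up in the discounted payoff.

The only properties of the learners that Proposition \ref{pro:main} uses are \eqref{eq:nonexp} and \eqref{eq:logsoftmax}, so it holds for any learning rule with these two properties. Questions that we leave open are \textit{(i)} whether the exponent $5/2$ in \eqref{eq:sharper} is optimal, and \textit{(ii)} how the best bound depends on the step size $\alpha$.

\appendix[Proof of Lemma \ref{lem:dp}]

The exact game is the quantized game with $\Phi$ the identity and $\zb=z$, so we treat only the latter. Set $w_0\coloneqq\vv^j_\kappa(\zb)$ and $w_{t+1}\coloneqq\vv^j_{\kappa-t-1}(F(\zz_t,a_t,b_t))$ for $0\le t\le\kappa$, so that $w_{\kappa+1}=0$. Given the history before stage $t$, \eqref{eq:vhat} and \eqref{eq:trackers} say that $w_t$ is the value of the matrix game
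\begin{equation*}
a_t\mapsto\E_{b_t\sim\piz(\zz_t)}[u^j(a_t,b_t)+\gamma w_{t+1}].
\end{equation*}
If agent $j$ plays a maximin mixed action of this game after every history, then $\E[w_t]\le\E[u^j(a_t,b_t)+\gamma w_{t+1}]$ against every $\pi^{-j}$. Multiplying by $\gamma^t$ and summing over $t$ gives $w_0\le\UU^j(\pi)$. By the minimax theorem for matrix games, the opponent can in the same way enforce $w_0\ge\UU^j(\pi)$ against every $\pi^j$. \hfill$\square$

\end{document}
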